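# EXACT SPECTRAL ENVELOPES AND MINIMAX PARAMETER SELECTION FOR ADMM AND OVER-RELAXED ADMM UNDER JOINT CURVATURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Existing closed-form rules for tuning the Alternating Direction Method of Multipliers (ADMM) and its over-relaxed variant (oADMM) on linear quadratic problems use the extreme eigenvalues of the two Hessians separately. They can be arbitrarily slow on well-conditioned problems, and they certify no convergence when both Hessians are singular. We replace the rectangular spectral domain behind these rules by an arbitrary compact convex domain, and prove that the worst-case spectral radius is always attained in dimension two. When the smallest eigenvalue of the sum of the Hessians is added to the data, we obtain the exact worst case in closed form, for every penalty and relaxation parameter. The formula contains a branch that only noncommuting matrices produce. From it we derive parameters that are minimax to leading order for ADMM, and exactly minimax for oADMM once the condition number exceeds an absolute constant. The gain over the four-eigenvalue rule is unbounded. We also show that the resulting order of convergence persists for nonquadratic problems with quadratic growth.

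## 1 INTRODUCTION

We study the linear quadratic problem (LQP)

$$\min_u\ \frac{\mu}{2}\|Au-f\|_2^2+\frac12\|Lu\|_2^2, \tag{1}$$

with Hessians $X=\mu A^*A$ and $Y=L^*L$. Their spectra lie in $[\alpha_1,\alpha_n]$ and $[\ell_1,\ell_n]$, respectively. For positive definite $X$ and $Y$, Anonymous (2026) bounds the spectral radius of ADMM and oADMM by an envelope of scalar functions over the rectangle $[\alpha_1,\alpha_n]\times[\ell_1,\ell_n]$, and minimizes this bound in closed form.

The rectangle records only the lower bound $m_0:=\alpha_1+\ell_1$ on the curvature of (1). The true curvature is

$$m=\lambda_{\min}(X+Y).$$

A regularizer is meant to act where the data term is weak, so $m$ may be far larger than $m_0$. In the image registration model of Anonymous (2026), both Hessians are singular. Then $m_0=0$, and the rectangular ADMM envelope equals $1$ for every penalty. Discarding the zero eigenvalues does not give a valid bound (Section 4).

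Our contributions are the following.

- **Arbitrary convex domains.** The worst case over all dimensions is attained by real $2\times2$ matrices. It also controls every finite number of iterations, with a constant independent of the dimension (Theorem 1).
- **An exact envelope.** Our main result, Theorem 3, gives the exact worst-case spectral radius in terms of $\alpha_1,\alpha_n,\ell_1,\ell_n,m$. Neither Hessian needs to be invertible. The case $m=m_0$ recovers Theorems 3 and 5 of Anonymous (2026).
- **Minimax parameters.** Let $H=\alpha_n\ell_n/(\alpha_n+\ell_n)$. The penalty $\sqrt{(2m-m_0)H}$ is minimax to leading order, and gives a spectral gap of order $\sqrt{m/H}$ in place of $\sqrt{m_0/H}$. For oADMM we also determine the exact minimizer, by a single formula when both Hessians are singular (Theorems 4–6).
- **Nonquadratic problems.** The square-root dependence on $m$ holds for a smooth convex term plus an arbitrary convex term, under quadratic growth of the sum alone (Theorem 7).

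## 2 RELATED WORK

Earlier analyses fall into two groups. The first uses curvature bounds on the individual terms. Ghadimi et al. (2015) and Giselsson & Boyd (2017) find optimal parameters when one term is smooth and strongly convex. Erseghe (2019) locates the eigenvalues of the product of the two reflections, with a closed form in terms of principal angles when each reflection has two eigenvalues. Zhang & White (2016) show that nonreal eigenvalues limit Krylov acceleration. The closest work is Anonymous (2026), whose envelope viewpoint we adopt.

The best rate we know that is based on the four separate bounds is due to Briceño-Arias & Roldán (2026, Theorem 3.4). It holds for a modified Peaceman–Rachford method, also on nonquadratic problems, and equals

$$\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\ \ge\ 1-2\sqrt{m_0/H},\qquad \kappa=\frac{(\alpha_1+\ell_n)(\alpha_n+\ell_1)}{(\alpha_1+\ell_1)(\alpha_n+\ell_n)}. \tag{2}$$

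This rate tends to $1$ as $m_0\to0$, whatever the value of $m$.

The second group uses joint information or allows singular terms. Song et al. (2024) minimize the spectral radius of each instance numerically. Douglas & Pearcy (1963) and Kellogg & Spanier (1965) study alternating direction methods with singular operators. Raghunathan & Di Cairano (2014) bound the rate for box-constrained quadratic programs through the reduced Hessian and a Friedrichs angle. Peña et al. (2021) obtain linear convergence from error bounds. We know of no earlier exact worst-case formula in terms of $\lambda_{\min}(X+Y)$.

Several of our tools are classical. Compression to a plane is the device behind the Toeplitz–Hausdorff theorem (Horn & Johnson, 1991). Jury's root conditions were applied to ADMM by Teixeira et al. (2013). Lemma 2 extends the block-matrix argument in Theorem 9 of Anonymous (2026). The proof of Theorem 7 combines the distance inequality of Davis & Yin (2014), the residual monotonicity of He & Yuan (2015), and descent of the Douglas–Rachford envelope (Patrinos et al., 2014; Themelis & Patrinos, 2020).

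## 3 METHODOLOGY

We first recall the iteration matrix, then compute its worst-case spectral radius, and then minimize the result.

### 3.1 FIXED-POINT ITERATION FORMULATION

Write the objective as $F_1+F_2$, where $F_1$ is the data term. With penalty $\theta>0$ and relaxation $\beta>0$, oADMM is

$$\begin{aligned}
w^{k+1}&=\operatorname{prox}_{F_2/\theta}(u^k+b^k), &\tilde w^{k+1}&=\beta w^{k+1}+(1-\beta)u^k,\\
u^{k+1}&=\operatorname{prox}_{F_1/\theta}(\tilde w^{k+1}-b^k), & b^{k+1}&=b^k+u^{k+1}-\tilde w^{k+1}.
\end{aligned}\tag{3}$$

ADMM is the case $\beta=1$. For $k\ge1$ we have $\theta b^k=-\nabla F_1(u^k)$. On problem (1), eliminating $b^k$ gives $u^{k+1}=Mu^k+\text{const}$, where

$$M=I-\beta G,\qquad G=\theta(X+\theta I)^{-1}(Y+\theta I)^{-1}(X+Y).$$

The scalar version of $G$ is

$$g(\alpha,\ell)=\frac{\theta(\alpha+\ell)}{(\alpha+\theta)(\ell+\theta)}.$$

### 3.2 EXACT SPECTRAL ENVELOPES

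Let $\Omega\subset[0,\infty)^2$ be nonempty, compact and convex. Let $\mathcal P(\Omega)$ be the class of Hermitian pairs $(X,Y)$, of any size, such that

$$(v^*Xv,\ v^*Yv)\in\Omega\quad\text{for every complex unit vector }v.$$

For a rectangle, this condition just bounds the two spectra. Other domains express linear matrix inequalities that couple $X$ and $Y$. The *exact envelope* is

$$R_\Omega(\theta,\beta)=\sup_{(X,Y)\in\mathcal P(\Omega)}\rho(M).$$

**Theorem 1.** *Fix $\theta,\beta>0$. Every eigenvalue of $M$ for a pair in $\mathcal P(\Omega)$ is an eigenvalue of $M$ for some real symmetric $2\times2$ pair in $\mathcal P(\Omega)$. In particular, such a pair attains $R_\Omega$. If $R_\Omega>0$, there is a constant $C=C(\Omega,\theta,\beta)$ such that*

$$\|M^k\|\le Ck^2R_\Omega^k\qquad\text{for all }k\ge1\text{ and all }(X,Y)\in\mathcal P(\Omega).$$

*Proof.* See Appendix A.1. □

Real eigenvalues are controlled by scalar problems.

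**Lemma 2.** *For $(X,Y)\in\mathcal P(\Omega)$, every real eigenvalue of $G$ lies in the smallest interval containing $g(\Omega)$ and $1/2$.*

*Proof.* See Appendix A.2. □

Now fix $0\le\alpha_1\le\alpha_n$, $0\le\ell_1\le\ell_n$ and $m>0$ with

$$m_0\le m\le\min\{\alpha_1+\ell_n,\ \alpha_n+\ell_1\}.$$

By Weyl's inequalities, the actual extreme eigenvalues satisfy these conditions whenever (1) has a unique solution. Consider the pentagon

$$\Omega_m=\{(\alpha,\ell)\in[\alpha_1,\alpha_n]\times[\ell_1,\ell_n]:\ \alpha+\ell\ge m\}.$$

The class $\mathcal P(\Omega_m)$ is defined by $\alpha_1I\preceq X\preceq\alpha_nI$, $\ell_1I\preceq Y\preceq\ell_nI$ and $X+Y\succeq mI$. We write $R=R_{\Omega_m}$.

Let $\alpha_0$ be the point of $[\alpha_1,m-\ell_1]$ nearest to $m/2$, and set

$$\mathcal V=\{(\alpha_1,\ell_n),\ (\alpha_n,\ell_1),\ (\alpha_n,\ell_n),\ (\alpha_1,m-\alpha_1),\ (m-\ell_1,\ell_1),\ (\alpha_0,m-\alpha_0)\}.$$

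Abbreviate $g_{ij}=g(\alpha_i,\ell_j)$ and $g_0=g(\alpha_0,m-\alpha_0)$. Finally, let $\gamma_\pm$ be the roots of

$$\chi_\star(\gamma)=(\gamma-g_{11})(\gamma-g_{nn})+(1-2\gamma)\delta,\qquad
\delta=\frac{\theta^2(m-m_0)(\alpha_n+\ell_n-m)}{(\alpha_1+\theta)(\alpha_n+\theta)(\ell_1+\theta)(\ell_n+\theta)}. \tag{4}$$

**Theorem 3.** *For all $\theta,\beta>0$,*

$$R(\theta,\beta)=\max\Big\{\max_{v\in\mathcal V}|1-\beta g(v)|,\ |1-\beta\gamma_+|,\ |1-\beta\gamma_-|\Big\}. \tag{5}$$

*One real $8\times8$ pair attains this value for all $(\theta,\beta)$ simultaneously. Moreover, define*

$$D=(1-\beta g_{11})(1-\beta g_{nn})-\beta(2-\beta)\delta.$$

*Then $R^2\ge D$ always, and for $\theta\in[\alpha_1,\alpha_n]\cup[\ell_1,\ell_n]$,*

$$R(\theta,\beta)=\max\Big\{\max_{v\in\mathcal V}|1-\beta g(v)|,\ \sqrt{\max\{D,0\}}\Big\}. \tag{6}$$

*Proof.* See Appendix A.3. □

The maximum over $\mathcal V$ is the worst case among commuting pairs. The other branch comes from a $2\times2$ pair whose joint numerical range is an ellipse touching all five sides of $\Omega_m$. If $m=m_0$, then $\delta=0$ and (5) reduces to the four-corner bound of Anonymous (2026).

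### 3.3 PARAMETER SELECTION FOR ADMM

Assume $H>0$ and define

$$\hat\theta=\sqrt{(2m-m_0)H},\qquad \eta=\frac{m}{\hat\theta}. \tag{7}$$

In the next two theorems, $c_0>0$ and the constants implied by $O(\cdot)$ are absolute.

**Theorem 4.** *If $m\le c_0H$, then both $R(\hat\theta,1)$ and $\inf_{\theta>0}R(\theta,1)$ equal $1-\eta+O(\eta^2)$.*

*Proof.* See Appendix A.4. □

The noncommuting branch matters at leading order. For $m_0=0$, commuting pairs suggest the penalty $\sqrt{mH}$ and the gap $\sqrt{m/H}$. By the expansions in Appendix A.4, the true worst-case gap at that penalty is asymptotically half as large. Rule (7) improves it by the factor $\sqrt2$.

### 3.4 PARAMETER SELECTION FOR OADMM

Write $g=\theta/(\theta+s)$, where $s(\alpha,\ell)=(\theta^2+\alpha\ell)/(\alpha+\ell)$. Let $s_0,s_{nn},s_{1n},s_{n1}$ correspond to $g_0,g_{nn},g_{1n},g_{n1}$. Each is affine in $\theta^2$. For $i\in\{0,nn\}$ and $\{j,j'\}=\{1n,n1\}$, consider the equation

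$$(\alpha_1+\ell_n)(\alpha_n+\ell_1)(s_i-s_j)(s_j-s_{j'})=2(\alpha_1+\ell_n-m)(\alpha_n+\ell_1-m)(s_is_j-\theta^2), \tag{8}$$

which has degree at most two in $\theta^2$. Let $\mathcal C$ be the set of positive roots $\theta$ of these four equations and of $s_0=s_{nn}$ and $s_{1n}=s_{n1}$. Equations that hold identically are discarded, so $|\mathcal C|\le10$.

**Theorem 5.** *Let $m\le c_0H$ and $\hat\beta=2/(1+\eta)$.*

1. *Both $R(\hat\theta,\hat\beta)$ and $\min_{\theta,\beta>0}R(\theta,\beta)$ equal $1-2\eta+O(\eta^2)$.*
2. *Every exact minimizer has $\theta\in\mathcal C$, and its $\beta$ is one of the six numbers*

$$\frac{2}{g_i+g_j},\qquad \frac{2g_j-g_{11}-g_{nn}-2\delta}{g_j^2-g_{11}g_{nn}-\delta},\qquad i\in\{0,nn\},\ j\in\{1n,n1\}.$$

*Proof.* See Appendix A.4. □

Since $m^2-m_0(2m-m_0)=(m-m_0)^2$, we have $\eta>\sqrt{m_0/H}$ whenever $m>m_0$. To leading order, plain oADMM therefore improves on (2) for LQPs. The ratio of the two gaps is unbounded as $m_0/m\to0$.

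When both Hessians are singular, the minimizer has a single formula and the threshold is explicit.

**Theorem 6.** *Let $\alpha_1=\ell_1=0$, $\Lambda=\min\{\alpha_n,\ell_n\}$ and $U=\max\{\alpha_n,\ell_n\}$, with $\Lambda\ge5m$. Put*

$$s^\star=\Lambda+\frac{U-\Lambda}{U+\Lambda-2m}\Big(\Lambda-2m-\frac{m^2}{4(U-m)}\Big).$$

*The unique minimizer of $R$ over $\theta,\beta>0$, and the minimum value, are*

$$\theta^\star=\sqrt{ms^\star-m^2/4},\qquad \beta^\star=\frac2{p+q},\qquad R^\star=\frac{q-p}{q+p},$$

*where $p=\theta^\star/(\theta^\star+s^\star)$ and $q=U/(\theta^\star+U)$.*

*Proof.* See Appendix A.5. □

### 3.5 EXTENSION TO NONQUADRATIC PROBLEMS

**Theorem 7.** *Let $F_1:\mathbb R^n\to\mathbb R$ be convex with $\Lambda$-Lipschitz gradient, and let $F_2$ be proper, closed and convex. Suppose $F=F_1+F_2$ has a nonempty set $\mathcal U$ of minimizers and*

$$F(u)-\min F\ge\tfrac m2\operatorname{dist}(u,\mathcal U)^2\quad\text{for all }u.$$

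*Let $\theta>0$, $1\le\beta<2$ and $\epsilon=\min\{2-\beta,\ m/\theta,\ \theta/\Lambda\}$. Fix $u^\star\in\mathcal U$ and put $r_k=\operatorname{dist}(u^k-b^k-\nabla F_1(u^\star)/\theta,\ \mathcal U)$. Then the iterates (3) satisfy*

$$\operatorname{dist}(u^{k+1},\mathcal U)\le r_{k+1}\le\frac{15}{\epsilon}\Big(1-\frac\epsilon{20}\Big)^{k/2}r_1\qquad(k\ge0).$$

*For every such $(\theta,\beta)$, some admissible problem has $r_{k+1}\ge(1-2\epsilon)r_k$ for all $k\ge1$.*

*Proof.* See Appendix A.6. □

For $m\le\Lambda$, ADMM with $\theta=\sqrt{m\Lambda}$ thus has rate $1-\Theta(\sqrt{m/\Lambda})$ in the worst case, without momentum or restarts.

## 4 WORKED EXAMPLES

The values below are evaluations of closed formulas. No computer experiments are reported.

**Unbounded gain.** Let $X=\operatorname{diag}(t,1,1)$ and $Y=\operatorname{diag}(1,t,1)$ with $0<t<1$. The ADMM rule of Anonymous (2026, Theorem 4) selects $\theta=\sqrt t$, for which $\rho(M)\ge1-2\sqrt t$. Here $m=1+t$, so (7) selects $\theta=1$, and $\rho(M)=1/2$ for every $t$.

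**The noncommuting branch.** Let $X$ and $Y$ be the orthogonal projections onto two lines in the plane whose angle has cosine $0.98$. Then $m=0.02$. At $(\theta,\beta)=(0.1,1)$, the maximum over $\mathcal V$ is $101/121\approx0.835$, whereas $\rho(M)=\sqrt D\approx0.896$. So merely replacing the rectangle by the pentagon in the scalar envelope would give a false bound. Theorem 6 gives $\theta^\star\approx0.141$, $\beta^\star=2$ and $R^\star\approx0.753$.

**Zero eigenvalues cannot be discarded.** Footnote 1 of Anonymous (2026) proposes using the smallest positive eigenvalues in the semidefinite case. For the two projections at $\theta=\beta=1$, this gives the bound $1/2$. The roots of (4) are $0.5$ and $0.0198$, so the true spectral radius is $0.9802$.

## 5 CONCLUSION

We computed the exact worst-case spectral radius of ADMM and oADMM from the separate spectral bounds and the joint curvature $m$, and used it to select parameters. The rules need one additional input, namely $m$ or a lower bound for it. They are minimax over a class and need not be optimal for a given instance. Outside the ranges of Theorems 5 and 6, and for the exact ADMM penalty, one must still minimize the explicit function (5). We have not optimized the constants in Theorem 7.

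## REFERENCES

Anonymous. Closed-form parameter selection for ADMM and over-relaxed ADMM via spectral upper-envelope analysis. Submission to ICLR 2027, 2026.

L. Briceño-Arias and F. Roldán. Optimal leveraging of smoothness and strong convexity for Peaceman–Rachford splitting. arXiv:2601.12190, 2026.

D. Davis and W. Yin. Faster convergence rates of relaxed Peaceman–Rachford and ADMM under regularity assumptions. arXiv:1407.5210, 2014.

J. Douglas Jr. and C. M. Pearcy. On convergence of alternating direction procedures in the presence of singular operators. *Numerische Mathematik*, 5:175–184, 1963.

T. Erseghe. New results on the local linear convergence of ADMM: a joint approach. arXiv:1907.03823, 2019.

E. Ghadimi, A. Teixeira, I. Shames, and M. Johansson. Optimal parameter selection for the alternating direction method of multipliers (ADMM): quadratic problems. *IEEE Transactions on Automatic Control*, 60(3):644–658, 2015.

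P. Giselsson and S. Boyd. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. *IEEE Transactions on Automatic Control*, 62(2), 2017.

B. He and X. Yuan. On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers. *Numerische Mathematik*, 130, 2015.

R. A. Horn and C. R. Johnson. *Topics in Matrix Analysis*. Cambridge University Press, 1991.

R. B. Kellogg and J. Spanier. On optimal alternating direction parameters for singular matrices. *Mathematics of Computation*, 19:448–452, 1965.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

P. Patrinos, L. Stella, and A. Bemporad. Douglas–Rachford splitting: complexity estimates and accelerated variants. In *IEEE Conference on Decision and Control*, 2014.

J. Peña, J. C. Vera, and L. F. Zuluaga. Linear convergence of the Douglas–Rachford algorithm via a generic error bound condition. arXiv:2111.06071, 2021.

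A. U. Raghunathan and S. Di Cairano. ADMM for convex quadratic programs: Q-linear convergence and infeasibility detection. arXiv:1411.7288, 2014.

J. Song, W. Lu, Y. Lei, Y. Tang, Z. Pan, and J. Duan. Optimizing ADMM and over-relaxed ADMM parameters for linear quadratic problems. In *AAAI*, volume 38, pp. 8117–8125, 2024.

A. Teixeira, E. Ghadimi, I. Shames, H. Sandberg, and M. Johansson. Optimal scaling of the ADMM algorithm for distributed quadratic programming. arXiv:1303.6680, 2013.

A. Themelis and P. Patrinos. Douglas–Rachford splitting and ADMM for nonconvex optimization: tight convergence results. *SIAM Journal on Optimization*, 30(1), 2020.

R. Y. Zhang and J. K. White. GMRES-accelerated ADMM for quadratic objectives. arXiv:1601.06200, 2016.

## A APPENDIX

Throughout, scalars stand for multiples of the identity where appropriate.

### A.1 PROOF OF THEOREM 1

We may assume that the size is at least two, since a scalar pair can be multiplied by $I_2$. Define

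$$N(\lambda)=(Y+\theta)(X+\theta)(\lambda-M)=(\lambda-1)(Y+\theta)(X+\theta)+\beta\theta(X+Y).$$

Given $u\ne0$, let $V$ have two orthonormal columns whose span contains $u$ and $Xu$. Put $\tilde X=V^*XV$, $\tilde Y=V^*YV$ and $\tilde u=V^*u$. Then $(\tilde X,\tilde Y)\in\mathcal P(\Omega)$, $u=V\tilde u$ and $Xu=V\tilde X\tilde u$. Hence $V^*YXu=\tilde Y\tilde X\tilde u$, and therefore

$$V^*N(\lambda)u=\tilde N(\lambda)\tilde u. \tag{9}$$

If $Mu=\lambda u$, then (9) shows that $\lambda$ is an eigenvalue of $\tilde M$. We can diagonalize $\tilde X$ unitarily and then rotate the phase of one basis vector to make $\tilde Y$ real. The real $2\times2$ pairs in $\mathcal P(\Omega)$ form a compact set, so the supremum is attained.

Now let $R_\Omega<|\lambda|\le2R_\Omega$. The entries of $\tilde N(\lambda)$ are bounded in terms of $(\Omega,\theta,\beta)$, and $|\det\tilde N(\lambda)|\ge\theta^4(|\lambda|-R_\Omega)^2$. Cramer's rule and (9) give, for every $u$,

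$$\|u\|\le\frac{C_1\|N(\lambda)u\|}{(|\lambda|-R_\Omega)^2}\le\frac{C_2\|(\lambda-M)u\|}{(|\lambda|-R_\Omega)^2}.$$

Insert this resolvent bound into $M^k=\frac1{2\pi i}\oint\lambda^k(\lambda-M)^{-1}d\lambda$ on the circle $|\lambda|=(1+1/k)R_\Omega$. This gives $\|M^k\|\le Ck^2R_\Omega^k$. □

### A.2 PROOF OF LEMMA 2

For $\gamma\ne0$, put $s=\theta(1-\gamma)/\gamma$ and $c=s^2-\theta^2=\theta^2(1-2\gamma)/\gamma^2$. Expanding both sides shows that

$$(Y+\theta)(X+\theta)(\gamma-G)=\gamma\big[(Y-s)(X-s)-c\big]. \tag{10}$$

Suppose $\gamma$ is a real eigenvalue outside the stated interval. The matrix $I-2G$ is similar to the product of the contractions $(\theta-Y)(\theta+Y)^{-1}$ and $(\theta-X)(\theta+X)^{-1}$, so $\gamma\ge0$. If $\gamma=0$, then $X+Y$ is singular, so $(0,0)\in\Omega$ and $\gamma\in g(\Omega)$. Hence $\gamma>0$.

By the scalar case of (10), $(\alpha-s)(\ell-s)-c$ has the sign of $\gamma-g(\alpha,\ell)$. Also $c$ has the sign of $1/2-\gamma$. These signs are opposite on $\Omega$. Put

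$$X'=(X-s)/c,\qquad Y'=Y-s,$$

and let $\Omega'$ be the corresponding affine image of $\Omega$. Then $xy<1$ on $\Omega'$.

So $\Omega'$ is strictly separated from the closed convex set $\{x>0,\ xy\ge1\}$. That is, there are $c_1,c_2\ge0$ with $\max_{\Omega'}(c_1x+c_2y)<2\sqrt{c_1c_2}$. After a small perturbation both are positive. With $t=\sqrt{c_1/c_2}$ we obtain

$$t^2X'+Y'-2t\prec0.$$

The same argument applied to $-\Omega'$ gives $t'<0$ with $t'^2X'+Y'-2t'\succ0$. Thus the Hermitian matrix

$$\begin{pmatrix}X'&-I\\-I&Y'\end{pmatrix}$$

is negative definite on $\{(tv,v)\}$ and positive definite on $\{(t'v,v)\}$. Each subspace has half the total dimension, so the matrix is nonsingular. But if $Gu=\gamma u$, then (10) puts $(u,X'u)$ in its kernel, a contradiction. □

### A.3 PROOF OF THEOREM 3

By Theorem 1, it suffices to bound real $2\times2$ pairs. Call a pair *admissible* if it lies in $\mathcal P(\Omega_m)$.

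**Part 1: Commuting pairs.** For a commuting admissible pair, the eigenvalues of $G$ lie in $g(\Omega_m)$. The function $g$ is monotone in each variable separately. Its extrema are therefore attained at vertices or on the edge $\alpha+\ell=m$. On that edge, $g=\theta m/(\theta^2+\theta m+\alpha\ell)$ is extremal at an endpoint or at $\alpha=\alpha_0$. So both extrema are attained on $\mathcal V$.

**Part 2: The characteristic polynomial.** Let $X$ and $Y$ have eigenvalues $a_1\le a_2$ and $b_1\le b_2$, and let $\varphi$ be the angle between their first eigenvectors. Then

$$\operatorname{tr}XY=a_1b_1+a_2b_2-\Delta,\qquad \Delta=\bar\Delta\sin^2\varphi,\qquad\bar\Delta=(a_2-a_1)(b_2-b_1).$$

The pair commutes when $\Delta\in\{0,\bar\Delta\}$. Put $\Pi=\prod_{i=1}^2(a_i+\theta)(b_i+\theta)$ and $\chi(\gamma)=\det(\gamma-G)$. By (10),

$$\Pi\chi(\gamma)=\gamma^2\big[\det(X-s)\det(Y-s)-c\operatorname{tr}\big((Y-s)(X-s)\big)+c^2\big].$$

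The angle enters only through the term $\gamma^2c\Delta=\theta^2(1-2\gamma)\Delta$. Comparing with $\varphi=0$ gives

$$\chi(\gamma)=\big(\gamma-g(a_1,b_1)\big)\big(\gamma-g(a_2,b_2)\big)+(1-2\gamma)\theta^2\Delta/\Pi. \tag{11}$$

Likewise,

$$\det(X+Y-m)=\Delta-\Delta_m,\qquad \Delta_m=(m-a_1-b_1)(a_2+b_2-m),$$

and evaluating at $\varphi=\pi/2$ gives

$$\bar\Delta-\Delta_m=(a_1+b_2-m)(a_2+b_1-m). \tag{12}$$

**Part 3: Reduction to one noncommuting pair.** We claim that the polynomial $\chi$ of every admissible pair is a convex combination of $\chi_\star$ and polynomials of commuting admissible pairs.

First fix the eigenvalues of an admissible pair. The trace of $X+Y-m$ does not depend on $\Delta$, so the admissible values of $\Delta$ form the interval $[\max\{0,\Delta_m\},\bar\Delta]$. Since (11) is affine in $\Delta$, only the case $\Delta=\Delta_m>0$ remains. In that case the eigenvalues belong to the polytope

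$$a_1\ge\alpha_1,\quad b_1\ge\ell_1,\quad a_2\le\alpha_n,\quad b_2\le\ell_n,\qquad a_1+b_1\le m\le\min\{a_1+b_2,\ a_2+b_1\}. \tag{13}$$

The last inequality holds because the pair with $\Delta=\bar\Delta$ is admissible.

Conversely, every point of (13) has $0\le\Delta_m\le\bar\Delta$ by (12). It therefore defines a pair with $\Delta=\Delta_m$. This pair is admissible, because $X+Y-m$ has zero determinant and nonnegative trace. It commutes whenever one of the three inequalities involving $m$ is an equality.

Fix three coordinates in (13) and vary the fourth over its feasible interval, keeping $\Delta=\Delta_m$. By (11), both $\Pi\chi$ and $\Pi>0$ are affine in that coordinate. Hence $\chi$ is a convex combination of its values at the two endpoints. At each endpoint, either the pair commutes or the coordinate has reached its bound among $\alpha_1,\ell_1,\alpha_n,\ell_n$.

Apply this to the four coordinates in turn, setting aside commuting pairs as they arise. The only point that can remain is $(a_1,a_2,b_1,b_2)=(\alpha_1,\alpha_n,\ell_1,\ell_n)$, whose polynomial is $\chi_\star$. This proves the claim. Denote the pair at this point by $(X_\star,Y_\star)$.

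**Part 4: Conclusion.** For $r>0$, both roots of a real polynomial $\lambda^2-c_1\lambda+c_2$ lie in $|\lambda|\le r$ if and only if

$$c_2\le r^2\quad\text{and}\quad r|c_1|\le r^2+c_2.$$

These are Jury's conditions, and they define a convex set of coefficients. Substitute $\lambda=1-\beta\gamma$. Parts 1 and 3 then show that $R$ is at most the right side of (5).

The direct sum of $(X_\star,Y_\star)$ and the six scalar pairs in $\mathcal V$ is admissible and attains equality. It does not depend on $(\theta,\beta)$.

Finally, $D=\beta^2\chi_\star(1/\beta)=(1-\beta\gamma_+)(1-\beta\gamma_-)\le R^2$. If $\gamma_\pm$ are nonreal, then $|1-\beta\gamma_\pm|=\sqrt D$, and (6) follows. Suppose they are real and $\theta$ lies in one of the two spectral intervals. Then $\Omega_m$ contains a point with a coordinate equal to $\theta$, at which $g=1/2$. Lemma 2 gives $\gamma_\pm\in g(\Omega_m)$. The maximum over $\mathcal V$ then dominates the other terms in both (5) and (6). □

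### A.4 PROOF OF THEOREMS 4 AND 5

**Part 1: Meaning of equation (8).** This part does not use $m\le c_0H$. We show that, for $\beta=2/(g_i+g_j)$,

$$D=(1-\beta g_i)^2\iff\text{equation (8) holds}. \tag{14}$$

Take $\Pi$ at the extreme eigenvalues and put $\Delta'=(\alpha_1+\ell_n-m)(\alpha_n+\ell_1-m)$. Comparing (11) with $\varphi=\pi/2$ and using (12) gives

$$\chi_\star(\gamma)=(\gamma-g_j)(\gamma-g_{j'})-(1-2\gamma)\theta^2\Delta'/\Pi.$$

Therefore

$$\frac{D-(1-\beta g_i)^2}{\beta^2}=\chi_\star\Big(\frac{g_i+g_j}2\Big)-\Big(\frac{g_i-g_j}2\Big)^2=\frac{(g_i-g_j)(g_j-g_{j'})}2-(1-g_i-g_j)\frac{\theta^2\Delta'}\Pi.$$

Substitute $g=\theta/(\theta+s)$ and $\Pi=(\alpha_1+\ell_n)(\alpha_n+\ell_1)(\theta+s_j)(\theta+s_{j'})$. The expression becomes the difference of the two sides of (8), multiplied by $\theta^2/[2\Pi(\theta+s_i)(\theta+s_j)]>0$. This proves (14).

**Part 2: Expansion of the branches.** Scale the matrices and $\theta$ together so that $m=\varepsilon$ and $H=1/\varepsilon$. Thus $\varepsilon\le\sqrt{c_0}$ is small. With $\nu=m_0/m\in[0,1]$, we have $\hat\theta=\sqrt{2-\nu}$ and $\eta=\varepsilon/\hat\theta\in[\varepsilon/\sqrt2,\varepsilon]$.

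Each of $\alpha_1,\ell_1,\alpha_0,1/\alpha_n,1/\ell_n$ is $\varepsilon$ times a number in $[0,1]$. On the box $\theta\in[1/4,4]$, $\beta\in[1/2,3]$, the functions below are smooth in $\theta$, $\beta$, these five numbers and $\varepsilon$, up to $\varepsilon=0$. So the following expansions are uniform and may be differentiated twice in $(\theta,\beta)$:

$$g_0=\frac\varepsilon\theta+O(\varepsilon^2),\quad g_{11}=\frac{\nu\varepsilon}\theta+O(\varepsilon^2),\quad g_{nn}=\varepsilon\theta+O(\varepsilon^2),\quad g_{1n},g_{n1}=1+O(\varepsilon),\quad\delta=O(\varepsilon^2).$$

At the two remaining points of $\mathcal V$ we have $g_0\le g=O(\varepsilon)$. Formula (6) applies on the box and gives

$$1-R=\min\{\psi_0,\ \psi_{nn},\ \psi_E,\ 2-\beta g_{1n},\ 2-\beta g_{n1}\}, \tag{15}$$

where $\psi_0=\beta g_0$, $\psi_{nn}=\beta g_{nn}$ and $\psi_E=1-\sqrt D$. Moreover $\psi_i=\beta\varepsilon\phi_i(\theta)+O(\varepsilon^2)$, with

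$$\phi_0=1/\theta,\qquad\phi_{nn}=\theta,\qquad\phi_E=\tfrac12(\theta+\nu/\theta).$$

At $\hat\theta$ we have $\phi_0=\phi_E=1/\hat\theta\le\phi_{nn}$. No other $\theta$ makes $\min_i\phi_i$ larger:

- if $\theta\ge\hat\theta$, then $\phi_0\le1/\hat\theta$;
- if $\theta\le1/\hat\theta$, then $\phi_{nn}\le1/\hat\theta$;
- in between, $\theta^2\ge1/(2-\nu)\ge\nu$, so $\phi_E$ is increasing and $\phi_E\le1/\hat\theta$.

Thus $1-R\le\beta\eta+O(\eta^2)$ on the box. Since $g\le1$, equation (15) also gives

$$1-R(\hat\theta,1)=\eta+O(\eta^2),\qquad1-R(\hat\theta,\hat\beta)=2\eta+O(\eta^2).$$

**Part 3: Localization.** Let $g_{\min}$ and $g_{\max}$ be the extrema of $g$ on $\Omega_m$. For every $\theta>0$ we have $g_0\le m/\theta$ and $g_{nn}\le\theta/H$. Hence

$$1-R\le\beta g_{\min}\le\beta\varepsilon\min\{\theta,1/\theta\}.$$

For $\beta=1$ this excludes $\theta\notin[1/4,4]$, which proves Theorem 4.

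For arbitrary $\beta$, we have $1-R\le2g_{\min}/g_{\max}$. There are three cases.

- If $\theta>\max\{\alpha_n,\ell_n\}$, then $g_{nn}\ge(\alpha_n+\ell_n)/(4\theta)\ge H/\theta$, so $1-R\le2\varepsilon^2$.
- If $\theta<m$, then $g_0\ge4\theta/(9m)$, so $1-R\le9\varepsilon^2/2$.
- Otherwise $g_{\max}\ge1/2$, so $1-R\le4\varepsilon\min\{\theta,1/\theta\}$.

Since $4/3<\sqrt2$, every pair at least as good as $(\hat\theta,\hat\beta)$ has $\theta\in(1/3,3)$ and $1\le\beta\le2/g_{\max}=2+O(\varepsilon)$. The minimum therefore exists and lies inside the box. Part 2 now proves Theorem 5(1).

**Part 4: The candidate set.** On the box, each $\psi_i$ increases strictly in $\beta$, and each $2-\beta g_j$ decreases strictly. By the implicit function theorem, they cross at $\beta_{ij}(\theta)=2+O(\varepsilon)$, at height

$$\Psi_{ij}(\theta)=2\varepsilon\phi_i(\theta)+O(\varepsilon^2),\qquad i\in\{0,nn,E\},\ j\in\{1n,n1\}.$$

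This expansion also holds with two derivatives. By monotonicity, $\max_\beta(1-R)=\min_{i,j}\Psi_{ij}(\theta)$, and the maximizing $\beta$ is one of the $\beta_{ij}$. Solving $\beta g_i=2-\beta g_j$ and $D=(\beta g_j-1)^2$ gives the six listed values.

We have $(\theta\partial_\theta)^2\phi_i=\phi_i\ge1/8$. So for small $\varepsilon$, each $\Psi_{ij}$ is strictly convex in $\log\theta$ and has no interior local maximum. At an optimal $\theta$, the minimum over $(i,j)$ must therefore be attained by two functions that are not identical.

A pair $(i,j)$ attains this minimum exactly when both of its branches are active in (15) at the optimal $\beta$. The attaining pairs thus form a product set. Hence the two nonidentical functions can be chosen to differ in one index only. At any $\theta$, their equality is equivalent to:

- $s_{1n}=s_{n1}$, if they differ in $j$;
- $s_0=s_{nn}$, if their first indices are $0$ and $nn$;
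- equation (8), by (14), if one first index is $E$ and the other is not.

That equation holds at the optimal $\theta$ and is not an identity. Hence $\theta\in\mathcal C$. □

### A.5 PROOF OF THEOREM 6

Put $\Sigma=\Lambda+U$, $\Delta=m(\Sigma-m)<m\Sigma$ and $g_U=U/(\theta+U)$. Here $\alpha_0=m/2$, so $s_0=\theta^2/m+m/4$, and

$$1-D=\beta\,\frac{\theta\Sigma+(2-\beta)\Delta}{(\theta+\Lambda)(\theta+U)}. \tag{16}$$

The last bracket in the definition of $s^\star$ lies in $[0,\Lambda-2m]$. Hence $\Lambda\le s^\star\le\min\{U,2\Lambda\}$. It follows that $2m<\theta^\star<\Lambda$ and $p+q\ge1$, so $\beta^\star\le2$.

**Part 1: The value at $(\theta^\star,\beta^\star)$.** At $\theta=\theta^\star$, the values of $s$ on $\mathcal V$ are

$$\frac{\theta^2}U,\quad\frac{\theta^2}\Lambda,\quad\frac{\theta^2}m,\quad s^\star,\quad\frac{\theta^2+\Lambda U}{\Lambda+U}.$$

The last lies in $[\theta^2/U,\Lambda]$ because $\theta<\Lambda$. So all lie in $[\theta^2/U,s^\star]$, which means $p\le g\le q$ on $\mathcal V$, with both bounds attained. The maximum over $\mathcal V$ in (6) is therefore $R^\star$.

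With $i=0$ and $s_j=\theta^2/U$, equation (8) reduces to

$$(U-\Lambda)(Us_0-\theta^2)=2(\Lambda-m)(U-m)(U-s_0).$$

After substituting $\theta^2=ms_0-m^2/4$, this equation is linear in $s_0$, with solution $s^\star$. By (14), $D=(R^\star)^2$. Hence $R(\theta^\star,\beta^\star)=R^\star$.

**Part 2: The case $\theta\ge\theta^\star$.** For every $\beta$ we have $R\ge(K-1)/(K+1)$, where

$$K(\theta)=\frac{g_U}{g_0}=\frac{U(\theta+m/2)^2}{m\theta(\theta+U)}.$$

Equality requires $\beta=2/(g_0+g_U)$. The derivative $K'$ has the sign of $\theta(U-m)-Um/2$, which is positive for $\theta\ge m$. Thus $R>R^\star$ unless $(\theta,\beta)=(\theta^\star,\beta^\star)$.

**Part 3: The case $\theta<\theta^\star$.** Suppose $R(\theta,\beta)\le R^\star$. Then $c:=\beta g_U\le1+R^\star=\beta^\star q$. In the variables $(\theta,c)$, equation (16) reads

$$1-D=\frac cU\cdot\frac{\theta(\Sigma-c\Delta/U)+(2-c)\Delta}{\theta+\Lambda}.$$

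For fixed $c>0$, this increases strictly in $\theta$, because $\Lambda\Sigma>2\Delta\ge2\Delta-c\Delta(1-\Lambda/U)$. Hence $D(\theta,\beta)>D(\theta^\star,c/q)$.

At $\theta^\star$, expression (16) increases in $\beta$ on $(0,2]$, because $\theta^\star\Sigma>2\Delta$. Since $c/q\le\beta^\star\le2$,

$$R(\theta,\beta)^2\ge D(\theta,\beta)>D(\theta^\star,\beta^\star)=(R^\star)^2,$$

a contradiction. □

### A.6 PROOF OF THEOREM 7

**Part 1: Normalization.** Subtract $\langle\nabla F_1(u^\star),\cdot\rangle$ from $F_1$ and add it to $F_2$. Then subtract constants and divide both functions by $\theta$. This leaves $u^k$ and $w^k$ unchanged if $b^k$ is shifted by $\nabla F_1(u^\star)/\theta$. We may thus assume that:

- $\theta=1$, and $F_1,F_2\ge0$ both vanish on $\mathcal U$;
- $\nabla F_1$ is $1/\epsilon$-Lipschitz;
- $F\ge\frac\epsilon2\operatorname{dist}(\cdot,\mathcal U)^2$.

We use the standard inequality (Nesterov, 2004, Theorem 2.1.5)

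$$F_1(x')\ge F_1(x)+\langle\nabla F_1(x),x'-x\rangle+\tfrac\epsilon2\|\nabla F_1(x')-\nabla F_1(x)\|^2. \tag{17}$$

For $k\ge1$, write

$$x=u^k,\quad p=-b^k=\nabla F_1(x),\quad y=w^{k+1},\quad d=y-x,\quad q=-p-d\in\partial F_2(y),\quad z=x+p.$$

A superscript $+$ denotes the next iterate, and $\dot x=x^+-x$, and similarly for the other variables. By (3), $\dot z=\beta d$. Let $x^*$ be the projection of $z$ onto $\mathcal U$, so that $r:=r_k=\|z-x^*\|$. Define

$$\Phi=F_1(x)+F_2(y)\ge0,\qquad E=\Phi+\langle p,d\rangle+\tfrac12\|d\|^2.$$

Then $E$ is the minimum, attained at $y$, of the $1$-strongly convex function

$$P(w)=F_1(x)+\langle p,w-x\rangle+F_2(w)+\tfrac12\|w-x\|^2.$$

**Part 2: Four inequalities.** From $d=-p-q$ we obtain

$$-\langle z-x^*,d\rangle=\|d\|^2+\langle p,x-x^*\rangle+\langle q,y-x^*\rangle\ge\|d\|^2+\Phi+\tfrac\epsilon2\|p\|^2,$$

using (17) and convexity of $F_2$. In particular $\|d\|\le r$. Expanding $\|z^+-x^*\|^2$ gives

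$$\frac{r^2-(r^+)^2}{2\beta}\ge\Phi+\frac\epsilon2\|p\|^2. \tag{18}$$

Similarly, $-\langle\dot z,\dot d\rangle=\|\dot d\|^2+\langle\dot p,\dot x\rangle+\langle\dot q,\dot y\rangle\ge\|\dot d\|^2+\epsilon\|\dot p\|^2$. Since $\dot z=\beta d$ and $2-\beta\ge\epsilon$,

$$\frac\beta2\big(\|d\|^2-\|d^+\|^2\big)\ge\frac\epsilon2\|\dot d\|^2+\epsilon\|\dot p\|^2. \tag{19}$$

Next, $E^+\le P^+(y)-\frac12\|\dot y\|^2$. Convexity of $F_1$ and the identity $y-x^+=(1-\beta)d+\dot p$ give

$$P^+(y)\le E+\langle\dot p,d\rangle-\tfrac12\|d\|^2+\tfrac12\|(1-\beta)d+\dot p\|^2=E-\frac{2-\beta}{2\beta}\|\beta d-\dot p\|^2+\frac1\beta\|\dot p\|^2.$$

Hence

$$E-E^+\ge\tfrac12\|\dot y\|^2-\|\dot p\|^2. \tag{20}$$

Finally, let $B(w)=F_1(w)-F_1(x)-\langle p,w-x\rangle$. This function is convex, with $B(x)=0$, $\nabla B(x^+)=\dot p$ and $B(x^+)\le\langle\dot p,\dot x\rangle$. As $\beta\ge1$ and $x+\beta d=x^++\dot p$,

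$$B(y)\le\frac1\beta B(x^++\dot p)\le\frac1\beta\Big(\langle\dot p,\dot x+\dot p\rangle+\frac{\|\dot p\|^2}{2\epsilon}\Big)\le\langle\dot p,d\rangle+\frac{\|\dot p\|^2}{2\epsilon}.$$

Since $F(y)=E-\frac12\|d\|^2+B(y)$ and $\epsilon\le1$,

$$\frac\epsilon2\operatorname{dist}(y,\mathcal U)^2\le F(y)\le E+\frac{\|\dot p\|^2}\epsilon. \tag{21}$$

**Part 3: A Lyapunov function.** Set

$$V=\frac{r^2}{2\beta}+\frac{3E}\epsilon+\frac{6\beta\|d\|^2}{\epsilon^2},\qquad S=\frac\Phi\epsilon+\frac{\|p\|^2}2+\frac{\|d\|^2+3\|\dot p\|^2}{\epsilon^2}.$$

Because $\beta d=\dot y-\dot d+\dot p$, Cauchy–Schwarz gives $\|d\|^2\le\frac32\|\dot y\|^2+6\|\dot d\|^2+6\|\dot p\|^2$. Adding (18), (19) and (20) with weights $1$, $12/\epsilon^2$ and $3/\epsilon$ therefore yields

$$V-V^+\ge\epsilon S.$$

Young's inequality gives $E/\epsilon\le S-3\|\dot p\|^2/\epsilon^2$. So (21) implies $\operatorname{dist}(y,\mathcal U)^2\le2S$. Also $(\|p\|+\|d\|)^2\le3S$. As $z=y+p-d$, we get $r^2\le(\sqrt2+\sqrt3)^2S\le10S$. Thus $V\le(5+3+12)S$, and

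$$V^+\le(1-\epsilon/20)V.$$

Monotonicity of $\nabla F_1$ gives $\|p\|^2+\|x-x^*\|^2\le r^2$. In particular, $\operatorname{dist}(x,\mathcal U)\le r$ and $-r\|d\|\le E\le P(x^*)\le r^2/2$. Together with $\|d\|\le r$, this gives

$$\frac{r^2}{16}\le\frac{r^2}{8\beta}\le V\le\frac{14r^2}{\epsilon^2}.$$

The stated bound follows, because $16\cdot14<15^2$.

**Part 4: The lower bound.** In the original scaling, take $n=1$ and let $\iota$ be the indicator function of $\{0\}$. The pairs $(F_1,F_2)=(0,\frac m2u^2)$, $(\frac\Lambda2u^2,\iota)$ and $(0,\iota)$ are admissible. For them, each iteration multiplies $z$ by

$$1-\frac{\beta m}{\theta+m},\qquad1-\frac{\beta\theta}{\theta+\Lambda},\qquad1-\beta,$$

respectively. The largest of the three moduli is at least $1-2\epsilon$. □
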